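# Bounding the Approximation Ratio of Randomized Tournaments for Typicality Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized tournament looks for the most typical of $n$ objects in linear time. It splits the objects into random groups of size $t$, keeps the most typical member of each group, and repeats. The method does well in experiments, but it was proposed without a quality guarantee, as was its predecessor for the metric 1-median problem.

We determine the worst-case behavior of both methods for every fixed $t\ge3$, with $n$ a power of $t$ and ties broken at random. (1) For the 1-median, the approximation ratio in expectation is $(\log\log n)^{\log_2 3+o(1)}$. (2) For Gaussian typicality with a fixed bandwidth, where the cost of an object is one minus its typicality, the ratio is $(\log\log n)^{2\log_2 3+o(1)}$. (3) Both ratios are at least a positive power of $\log\log n$ in a Euclidean space whose dimension depends only on $t$. Even there, almost every object can have typicality $1-o(1)$ while the winner has typicality $o(1)$ with high probability.

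## 1. INTRODUCTION

A large community often chooses a representative in steps. Small groups choose delegates, the delegates meet in small groups, and so on. Each delegate represents one group well. Does the last delegate represent the community?

Hua, Pei, Fu, Lin and Leung [8] use this procedure to answer typicality queries, following a 1-median algorithm of Cantone, Cincotti, Ferro and Pulvirenti [3]. The difficulty in analyzing it is that, after the first round, objects are compared only with other winners. The standard of typicality can therefore drift away from the data.

### 1.1 Motivating Examples

Let $t=3$. The most typical member of a triple is the one opposite the longest side, whatever the bandwidth. On a line this is the middle point. If two members lie in an interval, so does the winner.

In a metric space this fails. Let $y,z$ be at distance $1$ from a center $o$ and at distance $2$ from each other. Let $x$ be at distance $1.99$ from both and $2.99$ from $o$. Then $x$ wins the group $\{x,y,z\}$, so one round can almost triple the distance from the center.

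How often can this happen in one tournament? A remote object must survive until the competition reaches it. Meanwhile objects of its kind become rare, and they need many rounds to recover. We show that each tripling essentially *squares* the number of rounds required. About $\log_2\log\log n$ triplings therefore fit into a tournament, and this many can occur.

### 1.2 Contributions

Write $\gamma=\log_2 3$. Fix $t\ge3$, and let $n$ be a power of $t$.

First, we give a guarantee in every metric space. If a ball of radius $r$ contains all but $n/t^3$ objects, then with high probability the winner is within $O(r(\log\log n)^\gamma)$ of its center (Theorem 1).

Second, we show that the exponent $\gamma$ is optimal for every such $t$, with ties broken at random (Theorem 2). This determines the exponents of the approximation ratios for typicality and for the 1-median (Theorem 4).

Last, we obtain a lower bound with a smaller positive exponent in Euclidean space of dimension depending only on $t$ (Theorem 3).

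#### 1.2.1 What Was Known Before?

The evidence for the accuracy of the tournament in [3, 8] is experimental. Theorem 3 of [8] concerns a different tournament, which scores contestants against their neighborhoods in the full data set and can take quadratic time. For the plain tournament in general metric spaces, we know of no earlier nontrivial upper bound and no unbounded lower bound.

Section 2 gives definitions and Section 3 discusses earlier work. Section 4 proves the guarantee. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2. TYPICALITY AND TOURNAMENTS

A data set $S$ consists of $n=t^m$ objects in a metric space, where $t\ge3$ and $m\ge2$. Duplicates are allowed. Implied constants depend only on $t$.

**Definition 1 (Cost).** A *loss* is a continuous, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Put
$$\mathrm{cost}(x)=\frac1n\sum_{y\in S}\varphi(d(x,y)),\qquad \mathrm{OPT}=\min_{x\in S}\mathrm{cost}(x).\qquad ∎$$

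The *median loss* is $\varphi(s)=s$. The *Gaussian loss* is $\varphi(s)=1-e^{-s^2/2h^2}$, with the same bandwidth $h$ in all groups. For the latter, $T(x)=1-\mathrm{cost}(x)$ is the estimated simple typicality of [8], rescaled to lie in $(0,1]$.

**Definition 2 (Randomized tournament).** In each round, the remaining objects are partitioned uniformly at random into groups of size $t$. The *score* of $x$ in a group $G$ is $\sum_{y\in G}\varphi(d(x,y))$. A member of least score advances, with ties broken uniformly at random. The last object left is the *winner* $W$. The *approximation ratio* is the supremum of $E[\mathrm{cost}(W)]/\mathrm{OPT}$ over data sets of size $n$ with $\mathrm{OPT}>0$. ∎

Equivalently, the objects are placed in random order at the leaves of a complete $t$-ary tree, and each internal node receives the winner among its children. For two members of a group,
$$\mathrm{score}(x)-\mathrm{score}(y)=\sum_{z\in G\setminus\{x,y\}}\big(\varphi(d(x,z))-\varphi(d(y,z))\big).\tag{1}$$

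The algorithm RT of [8] obtains its first answer by keeping the best of several tournaments. For a fixed number of repetitions, our bounds apply to that answer too. Repetition cannot increase the cost, and our lower bounds fail with probability only $n^{-\Omega(1)}$.

## 3. RELATED WORK

### 3.1 The 1-Median Problem

Indyk [9] approximates the metric 1-median within any fixed factor above $1$ in linear time. Baharav and Tse [2] eliminate candidates in rounds using shared samples. Both methods measure candidates against the original data.

**How Does This Paper Relate?** We analyze an existing heuristic and do not propose a competing algorithm. Our lower bounds show the price of discarding the original data: the tournament can be worse, by an unbounded factor, than choosing an object at random.

### 3.2 Aggregation by Small Groups

On a line and for odd $t$, the median tournament is the remedian of Rousseeuw and Bassett [10]. Goel and Lee [7] analyze a token-passing process of triads on median graphs. When a triad must choose one of its own members, their guarantees cover lines and stars. A loss of a factor $3$ in one round of small-group decisions is also known, from candidates attached to small sets of voters; see [6, Example 1].

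**How Does This Paper Relate?** We determine how often that factor can be compounded in a knockout tournament. Several tools are borrowed. Section 4 uses witness counting, as in load balancing [11]. Section 5 resembles the successive invasions by rare types studied in adaptive dynamics [4]. Section 6.2 raises distances to a small power, as in [5], and reuses coordinates cyclically, as in [1].

## 4. A QUALITY GUARANTEE

**Lemma 1.** *If $x$ wins its group and $d(x,o)>3r$, then another member is farther than $r$ from $o$.*

**Proof.** Otherwise $d(x,z)>2r\ge d(y,z)$ for all other members $y,z$. Since $t\ge3$, the sum in (1) is positive. ∎

**Theorem 1 (Distance guarantee).** *For any loss, if at most $n/t^3$ objects are farther than $r\ge0$ from a point $o$, then*
$$\Pr\big[d(W,o)>81(\log_2 m)^\gamma\,r\big]\le 1/n .$$

**Proof.** Let $V_j$ be the closed ball of radius $3^jr$ about $o$. Call a leaf *outlying* if its object is outside $V_0$. A fixed set $A$ of leaves is entirely outlying with probability at most $t^{-3|A|}$. We call this number the *weight* of $A$. Define integers by
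$$b_0(j)=1,\qquad b_{k+1}(0)=b_k(0)-1,$$
$$b_{k+1}(j)=b_k(j)+\max\{-1,\,b_k(j-1)\}\quad(j\ge1).$$

*Witnesses.* We claim that for every node $v$ of height $k$ and every $j$, there is a family $F(v,j)$ of sets of leaves below $v$ with two properties. Its total weight is at most $t^{-2-b_k(j)}$. Whenever the object at $v$ is outside $V_j$, some set in the family is entirely outlying.

For a leaf take $\{\{v\}\}$. For a node of height $k+1$ there are two choices.

- Take the union of the children's families. Its weight is at most $t^{-2-(b_k(j)-1)}$.
- If $j\ge1$, take all sets $A\cup A'$ with $A\in F(v',j)$ and $A'\in F(v'',j-1)$, where $v',v''$ are distinct children. This is valid by Lemma 1. As $A$ and $A'$ are disjoint, the weight is at most $t^2\cdot t^{-4-b_k(j)-b_k(j-1)}$.

The better choice proves the claim. Hence $\Pr[W\notin V_j]\le t^{-2-b_m(j)}$.

*Growth.* Put $k_0=0$, $M_0=1$, and
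$$k_{j+1}=k_j+M_j,\qquad M_{j+1}=1+M_j(M_j+1)/2 .$$
We show by induction that $b_k(j)\ge1$ for $k\le k_j$ and that $b_{k_j}(j)\ge M_j$. This is clear for $j=0$. If it holds for $j$, then $b_{k_j+l}(j)\ge M_j-l$, so $b_k(j)\ge1$ for all $k<k_{j+1}$. Therefore
$$b_k(j+1)=1+\sum_{l<k}b_l(j)\ge1+k\qquad(k\le k_{j+1}).\tag{2}$$
At $k=k_{j+1}$, the last $M_j$ terms sum to at least $M_j(M_j+1)/2$. This completes the induction.

Since $M_2=4$ and $M_{j+1}/2\ge(M_j/2)^2$, we have $M_j\ge2^{2^{j-2}}$ for $j\ge2$. Take $j=2+\lceil\log_2\log_2m\rceil$. Then $k_{j+1}\ge m$, and (2) gives $\Pr[W\notin V_{j+1}]\le t^{-m}$. Finally, $3^{j+1}\le81(\log_2m)^\gamma$. ∎

**Corollary 1.** *Let $p=1$ for the median loss and $p=2$ for the Gaussian loss. With $U=81(\log_2m)^\gamma$,*
$$E[\mathrm{cost}(W)]\le2^p(t^3U^p+2)\,\mathrm{OPT}.$$

**Proof.** Both losses satisfy $\varphi(\lambda s)\le\lambda^p\varphi(s)$ for $\lambda\ge1$. Let $o$ be an optimal object, and let $r$ be the least radius allowed in Theorem 1. Either $r=0$, or more than $n/t^3$ objects are at distance at least $r$ from $o$. So $\varphi(r)\le t^3\,\mathrm{OPT}$.

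We always have $\varphi(d(W,o))\le n\,\mathrm{OPT}$. Theorem 1 thus gives $E[\varphi(d(W,o))]\le(t^3U^p+1)\mathrm{OPT}$. By the triangle inequality, $\mathrm{cost}(W)\le2^p\big(\varphi(d(W,o))+\mathrm{OPT}\big)$. ∎

## 5. MISLEADING THE TOURNAMENT

We arrange the objects in layers that dominate the tournament one after another, each more spread out than the last. Being spread out is a disadvantage. We keep it small by lengthening only a small fraction of the distances at each step, and we outweigh it by letting the later layer win ties.

### 5.1 Ladders

Fix the constants
$$\theta=(2t^2)^{1-t},\qquad\kappa=\theta/t,\qquad\varepsilon=\theta/(4t^2),$$
and an integer $B$ such that $\eta=1/B$ satisfies $t^3\eta\le\kappa\varepsilon/8$.

There are $J$ *generations*, numbered $j=0,\dots,J-1$. Generation $j$ consists of the *layers* $i=(2B+1)j+s$ with $0\le s\le2B$. Its *top* layer is the one with $s=2B$. The *stage* of a layer of generation $j$ is $j$, except that the top layer has stage $j+1$. The last layer of all is denoted by $I$.

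A *label* is a pair $(u,a)\in\mathbb Z_{2B}\times\mathbb Z_t^K$, where $K\le J$ is chosen in Section 6. There are $\Lambda=2Bt^K$ labels. The *type* of an object $x$ consists of its layer $i(x)$ and its label. Two objects are *matched* if they have the same $u$, and form a *generic* pair otherwise.

For layer $i=(2B+1)j+s$ and $0\le q\le B$, put
$$\rho_i(q)=3^j\Big(2+\Big\lfloor\frac{s-q}B\Big\rfloor\Big),\qquad L_i=3^j\big(1+\lfloor s/B\rfloor\big),\qquad H_i=3^j\big(1+\lceil s/B\rceil\big).$$
The sequences $L_i$ and $H_i$ are nondecreasing. The formula gives three further facts.

- **(R1)** $\rho_i$ takes one value for $q\le(s\bmod B)$ and one value for larger $q$.
- **(R2)** For $q\ge1$, $\rho_i(q)\in\{L_i,H_i\}$.
- **(R3)** $\rho_{i-1}(q)\ne\rho_i(q)$ for at most one $q\ge1$, and for none if $s=0$.

For two objects, let $\rho(x,y)=\rho_i(q)$, where $i$ is the later of their layers and $q$ is the cyclic distance between their values of $u$.

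**Definition 3 (Ladder).** A *ladder* for $\varphi$ assigns distances to pairs of distinct objects according to their types, obeying the triangle inequality. It comes with a strictly increasing function $\psi$ and a number $\delta>0$. Writing
$$w(x,y)=\varphi(d(x,y))+\delta\,(i(x)+i(y)),$$
we require the following.

- **(L1)** Adding a fixed element to all labels preserves distances.
- **(L2)** Generic pairs have $w(x,y)\ge\psi(\rho(x,y))$, with equality if their layers are equal or consecutive.
- **(L3)** If $x$ is in generation $j$ and $i'<i(x)$ is a layer of stage $j$, then layer $i'$ has types $y_1,\dots,y_{t-1}$ with $w(x,y_l)\le\psi(2\cdot3^j)=w(y_l,y_{l'})$ for all $l\ne l'$. We call them *helpers* of $x$.
- **(L4)** $\delta tI$ is less than every positive difference between two sums of $t-1$ numbers of the form $\psi(\rho_i(q))$. ∎

In a ladder, (1) becomes
$$\mathrm{score}(x)-\mathrm{score}(y)=\sum_{z\ne x,y}\big(w(x,z)-w(y,z)\big)-\delta(t-2)\big(i(x)-i(y)\big).\tag{3}$$
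In particular, $x$ always wins against its helpers.

### 5.2 A Single Group

**Lemma 2.** *In a ladder, fix the layers of $x$ and of $t-1$ opponents, with every opponent in layer $i-1$ or $i$. Choose all labels independently and uniformly. Let $\pi$ be the probability that $x$ wins.*

*(a) If $x$ is in layer $i$, then $t\pi\ge1-t^3\eta$. If also some opponent is in layer $i-1$, then $t\pi\ge1+\kappa-t^3\eta$.*

*(b) If $x$ is in an earlier layer than every opponent, then $t\pi\le1-\theta+t^3\eta$.*

**Proof.** Give each pair the *ideal weight* $\psi(\rho_i(q))$, and let $A$ be the set of members of least total ideal weight. The law of $A$ is invariant under permutations of the members.

We first show that $\Pr[|A|=t]\ge\theta$. Let $f=s\bmod B$, where $s$ is the position of layer $i$ in its generation. If $(2f+1)/(2B)\le t^{-2}$, then with probability at least $1/2$ all pairs have $q>f$. Otherwise $(f+1)/(2B)>1/(2t^2)$. Then, with probability at least $\theta$, all values of $u$ lie in $u(x)+\{0,\dots,f\}$, and all pairs have $q\le f$. In either event (R1) makes all ideal weights equal.

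Call the labels *good* if no pair has $q=0$ or the exceptional value in (R3). They fail to be good with probability at most $\binom t2\frac3{2B}\le t^2\eta$.

(a) For good labels, (L2), (L4) and (3) show that the winner is uniform among the members of $A$ of latest layer. Consider this rule for all labels. A uniform choice from $A$ would select $x$ with probability $1/t$, and the rule is never worse for $x$. If some opponent is in layer $i-1$ and $|A|=t$, the rule selects $x$ with probability at least $1/(t-1)$. This adds at least $\theta/(t(t-1))\ge\kappa/t$ overall. Subtracting $t^2\eta$ gives (a).

(b) For good labels, the values of $w$ between opponents are ideal, and those involving $x$ are at least ideal. If $x$ wins, the sum in (3) is strictly negative for every opponent $y$. Hence $A=\{x\}$. By symmetry, this has probability at most $(1-\theta)/t$. ∎

### 5.3 Climbing the Ladder

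**Lemma 3.** *For every sufficiently large $n=t^m$ there is a $J$ with*
$$2^J=\Theta\Big(\frac{\log\log n}{\log\log\log\log n}\Big)$$
*such that the following holds. Every ladder with $J$ generations admits a data set of size $n$ with at most $27^{-J}n$ objects outside layer $0$, whose winner is in layer $I$ with probability $1-n^{-\Omega(1)}$.*

**Proof.** Let $R=CJ$, where $C\ge3$ is a large integer depending only on $t$. Define times $\tau_0=R$ and $\tau_i=R\nu_i$ for $i\ge1$. Here $\nu_i=\tau_{i-1}^2$ if layer $i$ begins a generation, and $\nu_i=\tau_{i-1}$ otherwise. Then
$$\tau_I=R^{(2B+1)(2^J-1)}.$$
Take the largest $J$ with $\tau_I\le m/2$. Then $2^J\log J=\Theta(\log m)$, which gives the stated size. *Phase $i$* is the interval $[\tau_{i-1},\tau_i]$, with $\tau_{-1}=0$.

Give the $n$ objects independent random types with uniform labels. Layer $i\ge1$ has probability
$$p_0(i)=\eta\,2^{-i}\,t^{-\tau_{i-1}},$$
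and layer $0$ has the rest. Let $p_k(i)$, the *mass* of layer $i$ at time $k$, be the probability that a given node of height $k$ holds an object of that layer. The types at the children of a node are independent. By (L1) and induction, their labels are uniform given their layers.

By symmetry among the children, $p_{k+1}(i)$ equals $t\,p_k(i)$ times the probability that a child wins, given that it is in layer $i$. In particular $p_{k+1}(i)\le t\,p_k(i)$, so
$$\sum_{l>i}p_k(l)\le\eta\qquad(k\le\tau_i).\tag{4}$$

Let $O_k(i)=\sum_{l<i}p_k(l)$. We prove three statements by induction on $i$.

1. $O_{\tau_i}(i)\le\eta$.
2. At each time in phase $i$, layer $i-1$ or layer $i$ has mass at least $1/3$.
3. $p_k(i)\ge\exp(-\tau_i)$ for all $k\le\tau_i$.

For $i=0$ they follow from (4). Let $i\ge1$ be in generation $j$. The implied constants below do not depend on $C$.

*Survival.* For any layer $i'<i$ of stage $j$, (L3) gives
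$$p_{k+1}(i)\ge p_k(i)\,\big(p_k(i')/\Lambda\big)^{t-1}.$$
Suppose $j\ge1$, and let $i_0$ be the top layer of generation $j-1$. The layers $i_0,\dots,i-1$ all have stage $j$. For $k<\tau_{i_0}$, use $i'=i_0$, whose mass is at least $\exp(-\tau_{i_0})$ by statement 3. For $\tau_{i_0}\le k<\tau_{i-1}$, statement 2 supplies an $i'$ of mass at least $1/3$. Thus, for $k\le\tau_{i-1}$,
$$\ln\frac1{p_k(i)}\le\ln\frac1{p_0(i)}+t\,\tau_{i_0}^2+t\,\tau_{i-1}\ln(3\Lambda)=O(J\nu_i).\tag{5}$$
Here we used $\tau_{i_0}^2\le\nu_i$, $\tau_{i-1}\le\nu_i$, $i=O(J)$ and $\ln\Lambda=O(J)$. If $j=0$, statement 2 covers all earlier times, and (5) holds without the term $t\tau_{i_0}^2$.

*Takeover.* Write $X_k=p_k(i)$, and let $Z_k$ be the mass outside layers $i-1$ and $i$. All $t-1$ opponents lie in these two layers with probability at least $1-tZ_k$. With probability at least $1-X_k-tZ_k$, this happens and the first opponent is in layer $i-1$. All opponents lie in layer $i$ with probability at least $1-t(1-X_k)$. Lemma 2 therefore gives
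$$X_{k+1}\ge X_k\big(1+\kappa(1-X_k)-2tZ_k-t^3\eta\big),\tag{6}$$
$$O_{k+1}(i-1)\le O_k(i-1)\big(1-\theta+t^3\eta+t^2Z_k\big),\tag{7}$$
$$O_{k+1}(i)\le O_k(i)\big(1-\theta+t^3\eta+t^2(1-X_k)\big).\tag{8}$$

At the start of phase $i$ we have $O_k(i-1)\le\eta$. Whenever this holds in the phase, (4) gives $Z_k\le2\eta$, and the factor in (7) is at most $1$. So $Z_k\le2\eta$ throughout the phase, which proves statement 2.

While $X_k\le1-\varepsilon/2$, the factor in (6) is at least $1+\kappa\varepsilon/4$. By (5), $X_k$ exceeds $1-\varepsilon/2$ within $O(J\nu_i)$ rounds, and then $O_k(i)\le\varepsilon/2$.

Whenever $O_k(i)\le\varepsilon/2$, (4) gives $1-X_k\le\varepsilon$, and the factor in (8) is at most $1-\theta/2$. So $O_k(i)$ keeps decreasing, and it is at most $\eta$ after $O(1)$ further rounds. For large $C$, all these rounds fit into the phase, and the bound in (5) is at most $\tau_i$. This proves statements 1 and 3.

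*Fixing the data set.* There are no layers after $I$, so $O_k(I)$ continues to contract until time $m$. Hence $O_m(I)\le\eta(1-\theta/2)^{m/2}$. The expected fraction of objects outside layer $0$ is at most $\eta t^{-R}\le\eta\,27^{-J}$.

Since $2\eta<1$, two applications of Markov's inequality give a fixed assignment of types with the following properties. The fraction outside layer $0$ is at most $27^{-J}$, and the winner is outside layer $I$ with probability at most $(1-\theta/2)^{m/2}=n^{-\Omega(1)}$. ∎

## 6. BUILDING LADDERS

**Definition 4 (Drift).** A data set has *drift $\Gamma$ at scale $r$* if its diameter is $O(\Gamma r)$ and it has a subset, the *core*, with two properties. The core has diameter at most $3r$ and omits at most $n/\Gamma^3$ objects. With probability $1-n^{-\Omega(1)}$, the winner is at distance at least $\Gamma r/2$ from every core object. ∎

### 6.1 General Metric Spaces

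**Theorem 2 (Optimal exponent).** *Fix $t\ge3$. For every loss, every $r>0$ and every sufficiently large $n=t^m$, some metric data set of size $n$ has drift*
$$\Gamma=\Theta\bigg(\Big(\frac{\log\log n}{\log\log\log\log n}\Big)^{\gamma}\bigg)$$
*at scale $r$.*

**Proof.** Take $J$ from Lemma 3 and $K=J$, so that $a=(a_0,\dots,a_{J-1})$. We combine two distances. The first governs generic pairs, and the second keeps helpers apart.

*The first distance.* Put $g(x)=3^j$ for $x$ in generation $j$, and write $L(x)=L_{i(x)}$ and $H(x)=H_{i(x)}$. For distinct objects with $i(x)\ge i(y)$, let
$$d_1(x,y)=\begin{cases}\rho(x,y)&\text{generic, same generation},\\ H(x)&\text{generic, different generations},\\ \max\{H(x)-L(y),\,g(x)\}&\text{matched}.\end{cases}$$
Always $g(x)\le d_1(x,y)\le H(x)$. For generic pairs, $d_1(x,y)\ge L(x)\ge H(x)-g(x)$.

To check the triangle inequality, let $i(x)\ge i(y)\ge i(z)$ and $g=g(x)$. We first show that $d_1(x,v)+d_1(v,v')\ge d_1(x,v')$ whenever $\{v,v'\}=\{y,z\}$.

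- Suppose $(x,v)$ is generic. If $v$ is in an earlier generation, then $d_1(x,v)=H(x)$. Otherwise $d_1(x,v)\ge H(x)-g$ and $d_1(v,v')\ge g$. In both cases the sum is at least $H(x)$.
- Suppose $(x,v)$ is matched and $(v,v')$ is generic. The sum is at least $(H(x)-L(v))+L(v)=H(x)$.
- Suppose all three objects are matched. Then $d_1(v,v')\ge L(v)-L(v')$, so the sum is at least $H(x)-L(v')$. It is also at least $g$.

Next we show that $d_1(y,z)\le d_1(x,y)+d_1(x,z)$. The left side is at most $H(x)$. If one of the pairs on the right is generic, the right side is at least $(H(x)-g)+g$. Otherwise all three objects are matched, and $d_1(y,z)\le d_1(x,z)$.

*The second distance.* Put $\omega(x)=3^{\mathrm{stage}(x)}$, so that $\omega(x)\le L(x)$. For each $u_0\in\mathbb Z_{2B}$, $0\le l<J$ and $c\in\mathbb Z_t$, define
$$\chi(x)=\begin{cases}0&\text{if }u(x)\ne u_0\text{ or }\mathrm{stage}(x)>l,\\ \omega(x)&\text{otherwise, if }a_l(x)=c,\\-\omega(x)&\text{otherwise}.\end{cases}$$
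Let $d_2(x,y)$ be the maximum of $|\chi(x)-\chi(y)|$ over these functions. It obeys the triangle inequality, and hence so does $\Delta=\max\{d_1,d_2\}$.

*The ladder.* Put $\psi(v)=\varphi(r(v+1))$, and define $d$ by
$$\varphi(d(x,y))=\psi(\Delta(x,y))-\delta\,(i(x)+i(y)).$$
Choose $\delta$ so small that (L4) holds and $r(\Delta+\frac12)\le d\le r(\Delta+1)$. These inequalities make $d$ a metric, and $w=\psi(\Delta)$.

Translations of labels preserve $d_1$ and permute the functions $\chi$, so (L1) holds.

For a generic pair with $i(x)\ge i(y)$, every $\chi$ vanishes on at least one member. Thus $d_2\le\omega(x)\le d_1$ and $\Delta=d_1$. This gives (L2), because $H(x)\ge\rho(x,y)$, with equality when the layer of $x$ begins a generation.

For (L3), give the helpers the label of $x$, except that their coordinates $a_j$ are pairwise distinct. Two helpers have $d_2=2\cdot3^j$ and $d_1\le3^j$. For a helper $y$ we have $L(y)\ge3^j$, so $d_1(x,y)\le2\cdot3^j$.

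It remains to bound $d_2(x,y)$ by $2\cdot3^j$. This is immediate if $x$ has stage $j$, so let $x$ have stage $j+1$. If $\chi(x)=0$, then $|\chi(x)-\chi(y)|\le3^j$. If $\chi(x)\ne0$, then $l>j$, so $\chi(y)$ has the same sign as $\chi(x)$. The difference is then $3^{j+1}-3^j$ in absolute value. This proves (L3).

Now apply Lemma 3, with layer $0$ as the core. Within the core $\Delta\le2$, and everywhere $\Delta\le2\cdot3^J$. Between layers $0$ and $I$ we have $\Delta\ge3^J-1$. The data set therefore has drift $\Gamma=3^J$. ∎

### 6.2 Euclidean Spaces

**Theorem 3 (Fixed dimension).** *For each $t\ge3$ there is a dimension $D$ with the following property. For every loss, every $r>0$ and every sufficiently large $n=t^m$, some data set of size $n$ in Euclidean $\mathbb R^D$ has drift $\Gamma=(\log\log n)^{\Omega(1)}$ at scale $r$.*

**Proof.** Take $J$ from Lemma 3 and $K=1$. A generation then has $N=2Bt(2B+1)$ types. Objects of equal type will coincide. Put
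$$\beta=(24N)^{-1/2},\qquad Q=\lceil2/\beta\rceil+1,\qquad\sigma_j=3^{\alpha j}.$$
Here $\alpha\in(0,1)$ depends only on $t$. It is small compared with $\beta^2$ and satisfies $3^{2\alpha(Q+1)}\le1+\beta^2$. We build a configuration and then scale it by $r$.

*Prescribed lengths.* Call two distinct types *near* if their generations differ by at most one. For a generic near pair put $\Delta=\rho$. For a matched near pair put $\Delta=2\cdot3^{l}$, where $l$ is the smaller of the two stages. Let $\psi(v)=\varphi(rv^\alpha)$, and prescribe a length $\ell$ for each near pair by
$$\varphi(r\,\ell(x,y))=\psi(\Delta(x,y))-\delta\,(i(x)+i(y)).$$
Choose $\delta$ so small that (L4) holds and $|\ell^2-\Delta^{2\alpha}|\le\alpha$. If the later generation of the pair is $j$, then $\Delta/3^j\in[2/3,6]$. Hence $\ell^2=\sigma_j^2(1+O(\alpha))$, with an absolute implied constant.

*Coordinates.* A type $x$ of generation $j$ will be the point $(z_j,v_x)$, where
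$$z_j=\beta(\sigma_0+\dots+\sigma_j),\qquad\|v_x\|^2=(1+\beta^2)\,\sigma_j^2/2 .$$
Consider a near pair whose later generation is $j$. If $v_x$ and $v_y$ were orthogonal, the squared distance would be $(1+\beta^2)\sigma_j^2$ within a generation, and $(1+2\beta^2+O(\alpha))\sigma_j^2$ between consecutive generations. To obtain the prescribed length, we therefore need $\langle v_x,v_y\rangle$ to equal a number $G_{xy}\in[0,2\beta^2\sigma_j^2]$.

Give each near pair a coordinate in which both vectors have the entry $\sqrt{G_{xy}}$. For a type of generation $j$, these entries contribute at most $3N\cdot4\beta^2\sigma_j^2=\sigma_j^2/2$ to the squared norm. One further coordinate for each type supplies the rest.

Assign the coordinate of a type to its generation, and the coordinate of a pair to its later generation. Each generation receives at most $3N^2$ coordinates. Store those of generation $j$ in block number $j\bmod Q$. Within a block, index them by the positions $s$, labels and relative generations of the types involved. The total dimension is at most $D=1+3QN^2$. A translation of labels permutes the coordinates in the same way for all generations, which gives (L1).

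*Verification.* A vector of generation $j$ uses only blocks $j$ and $j+1$ modulo $Q$. Since $Q\ge3$, a near pair shares only its own coordinate and has the prescribed length.

Now consider two types in generations $j$ and $j'\le j-2$. If $j-j'\le Q-2$, their vectors are orthogonal, and their squared distance is at least $(1+\beta^2)\sigma_{j'}^2\ge\sigma_{j+1}^2$. If $j-j'\ge Q-1$, then
$$z_j-z_{j'}\ge\beta(Q-1)\,3^{-\alpha Q}\sigma_j\ge\sigma_{j+1}.$$
In both cases the distance is at least $\sigma_{j+1}$, which is at least $\rho^\alpha$ for a generic pair. Together with the prescribed lengths, this proves (L2). For (L3), take helpers matched to $x$ with distinct values of $a$.

Apply Lemma 3, with layer $0$ as the core. Before scaling, the core has diameter at most $2$ and the whole set has diameter $O(\sigma_J)$. For $J\ge3$, layers $0$ and $I$ are at distance at least $\sigma_J$. The data set has drift $\Gamma=3^{\alpha J}$. ∎

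In both constructions, $\Gamma$ depends only on $n$ and $t$.

### 6.3 Approximation Quality

**Theorem 4 (Approximation ratios).** *Fix $t\ge3$, and let $n\to\infty$ through powers of $t$.*

*(a) Over all metric spaces, the approximation ratio is $(\log\log n)^{\gamma+o(1)}$ for the median loss and $(\log\log n)^{2\gamma+o(1)}$ for the Gaussian loss.*

*(b) Use the Gaussian loss and fix $\zeta>0$. If some object has typicality at least $1-(\log\log n)^{-2\gamma-\zeta}$, then $E[T(W)]\to1$. In contrast, there are metric data sets in which all but $o(n)$ objects have typicality at least $1-(\log\log n)^{-2\gamma+\zeta}$, while $T(W)=o(1)$ with probability $1-n^{-\Omega(1)}$.*

*(c) In the space $\mathbb R^D$ of Theorem 3, both ratios are $(\log\log n)^{\Theta(1)}$. For the Gaussian loss, this space contains data sets in which all but $o(n)$ objects have typicality $1-o(1)$, while $T(W)=o(1)$ with probability $1-n^{-\Omega(1)}$.*

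**Proof.** The upper bounds and the first assertion of (b) follow from Corollary 1.

Take a data set with drift $\Gamma$ at scale $r$. For the median loss, a core object has cost at most $3r+\Gamma^{-3}\cdot O(\Gamma r)=O(r)$. With probability $1-n^{-\Omega(1)}$, the winner has cost $\Omega(\Gamma r)$. The ratio is thus $\Omega(\Gamma)$.

For the Gaussian loss, choose $r=\lambda h/\Gamma$. Every core object $x$ satisfies
$$1-T(x)\le\frac{9\lambda^2}{2\Gamma^2}+\Gamma^{-3}.$$
With probability $1-n^{-\Omega(1)}$,
$$T(W)\le e^{-\lambda^2/8}+\Gamma^{-3}.$$
Taking $\lambda=1$ gives the ratio $\Omega(\Gamma^2)$. Theorems 2 and 3 now give the lower bounds on the ratios in (a) and (c).

For the rest of (b), use Theorem 2 with $\lambda=(\log\log n)^{\zeta/4}$. For the rest of (c), use Theorem 3 with $\lambda=\sqrt\Gamma$. ∎

## 7. CONCLUSIONS

For every fixed group size $t\ge3$, the randomized tournament has an approximation guarantee, but not a constant one. In general metric spaces the ratio grows as a power of $\log\log n$, and the exponent does not depend on $t$. The lower bounds require extremely large data sets, so they do not conflict with the experiments in [3, 8].

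Three questions remain open: the lower-order factor between Theorems 1 and 2, the exact exponent in Euclidean space, and the least dimension in which the ratio is unbounded.
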